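# How Much Bias Can Placebo Samples Remove? Geometric Rates under Logistic Hidden Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** A placebo sample is a group on which an exposure is known to have no effect. Subtracting its exposure–outcome contrast removes confounding bias under additive equi-confounding, but that assumption can fail merely because exposure is more common in one sample than in another. We determine how much bias $K$ placebo strata can then remove. We assume that the unmeasured confounder has the same distribution in all strata, shifts the mean outcome additively by a bounded amount, and enters a logistic exposure model additively with odds ratio at most $\Gamma$. Fix $\Gamma$ and take the worst case over distinct exposure prevalences. The bias that survives $K$ null placebo results is of exact order $\{(\sqrt\Gamma-1)/(\sqrt\Gamma+1)\}^K$. The error of the best possible correction is $\{(\Gamma-1)/(\Gamma+1)\}^K$, up to a factor polynomial in $K$. We also give two-sided bounds for every configuration of distinct prevalences. The main step uses free multiplicative convolution to show that half the difference of two bias curves with parameter $\Gamma$ is a bias curve with parameter $\Gamma^2$.

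## 1 Introduction

Investigators often repeat an observational comparison in a group that the exposure cannot affect. Ye, Chen and Zhang (2022) turned this check into a method of identification. If confounding bias is equal in the placebo and primary samples, the difference of the two contrasts is the effect on the treated, and it can be estimated at the root-$n$ rate. Sant'Anna and Xu (2023) study the same functional in difference-in-differences.

Why should the two biases be equal? In the causal diagram that Ye et al. offer as justification, sample membership $S$ is independent of the unmeasured confounder $U$ given covariates, and there is no arrow from $S$ to the exposure $A$. Such an arrow is often plausible. In their application, $S$ is a mother's education and $A$ is birth order. With the arrow present, $A$ is a collider, and the biases can differ even though $U$ has the same distribution and the same effects in both samples.

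This article asks what any method can achieve once that arrow is added. We use the logistic hidden-bias model of Rosenbaum (2002), with parameter $\Gamma$, and allow $K$ placebo strata, such as several ineligible education groups. The answer is governed by

$$\kappa=\frac{\sqrt\Gamma-1}{\sqrt\Gamma+1},\qquad q=\frac{\Gamma-1}{\Gamma+1},$$

the two coefficients of association that Yule (1912) attached to an odds ratio $\Gamma$. In the worst case over distinct prevalences, the bias left by null placebo results decays like $\kappa^K$. The error left after optimally correcting for arbitrary placebo results decays like $q^K$, up to a polynomial factor.

Three lines of earlier work are closest. First, Rohde and Hazlett (2023) relax equi-confounding through a postulated ratio of biases, and Rosenbaum (2023) constrains sensitivity analyses by tests for bias. Second, Heckman et al. (1998) view selection bias as a function of the propensity score, and Brinch et al. (2017) and Mogstad et al. (2018) extrapolate related functions under parametric or shape restrictions. Here the regularity of that function follows from $\Gamma$ alone. Third, Chernozhukov et al. (2013) and Davezies et al. (2021) prove exponentially decaying upper bounds on identified sets in panel models. The latter use Chebyshev approximation in a logit model, as we do in Theorem 1. There, repeated observation of each unit identifies the differences between logit indices. Here each subject is seen once, so two explanations of the data can have entirely different intercepts. Theorem 2 resolves this difficulty. We know of no earlier determination of either rate.

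## 2 Methods

### 2.1 Partial identification

We work within one level of the measured covariates; see Supplement §S1.1. Let $A$ be binary and $Y=Y^{(A)}$. Let $S\in\{\star,1,\dots,K\}$, where $\star$ denotes the primary sample and $K\ge1$. Put

$$p_s=P(A=1\mid S=s),\qquad \Delta_s=E(Y\mid S=s,A=1)-E(Y\mid S=s,A=0).$$

The target is $\theta_0=E\{Y^{(1)}-Y^{(0)}\mid S=\star,A=1\}$.

**Assumption 1 (Placebo strata).** $Y^{(1)}=Y^{(0)}$ whenever $S\ne\star$.

**Assumption 2 (Common confounder).** There is an unobserved $U$ such that $U\perp S$, $A\perp Y^{(0)}\mid U,S$, and $E(Y^{(0)}\mid U,S)=c_S+m(U)$ with $0\le m\le1$.

**Assumption 3 (Logistic hidden bias).** For a given $\Gamma>1$, $\operatorname{logit}P(A=1\mid U,S)=\alpha_S+g(U)$ with $0\le g\le\log\Gamma$.

The constants $c_s,\alpha_s$, the functions $m,g$ and the law of $U$ are unknown. The range of $m$ fixes the units of $Y$; if the range is $R$, all errors below are multiplied by $R$.

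The intuition is that the strata read one curve at different points. For a probability measure $Q$ on $[1,\Gamma]$, write

$$e_t(v)=\frac{tv}{1+tv},\qquad P_Q(t)=\int e_t\,dQ .$$

The map $P_Q$ is an increasing bijection from $(0,\infty)$ to $(0,1)$. For measurable $m:[1,\Gamma]\to[0,1]$, define the *bias curve*

$$b(p)=\frac{\operatorname{Cov}_Q(e_t,m)}{p(1-p)},\qquad t=P_Q^{-1}(p).$$

Let $\mathcal B_\Gamma$ be the set of these curves as $(Q,m)$ varies.

Fix the prevalences $\mathbf p=(p_\star,p_1,\dots,p_K)$ and let $\delta_k=|p_\star-p_k|$. We measure the two uses of placebo strata, detecting bias and removing it, by

$$\mathcal N_\Gamma(\mathbf p)=\sup_{\Delta_1=\dots=\Delta_K=0}|\Delta_\star-\theta_0|,\qquad \mathcal E_\Gamma(\mathbf p)=\inf_\Psi\,\sup\,|\Psi(P_{\rm obs})-\theta_0|.$$

The suprema run over laws that satisfy Assumptions 1–3 and have prevalences $\mathbf p$. The rule $\Psi$ is any function of the law $P_{\rm obs}$ of $(S,A,Y)$.

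**Proposition 1.** *Under Assumptions 1–3:*

*(a) There is $b\in\mathcal B_\Gamma$ with $\Delta_k=b(p_k)$ for $k=1,\dots,K$ and $\theta_0=\Delta_\star-b(p_\star)$.*

*(b) With $b,\tilde b$ ranging over $\mathcal B_\Gamma$,*

$$\begin{aligned}\mathcal N_\Gamma(\mathbf p)&=\sup\{|b(p_\star)|:\ b(p_k)=0\text{ for all }k\},\\ \mathcal E_\Gamma(\mathbf p)&=\tfrac12\sup\{|b(p_\star)-\tilde b(p_\star)|:\ b(p_k)=\tilde b(p_k)\text{ for all }k\}.\end{aligned}$$

*These values are unchanged if $Y$ is restricted to $\{-1,1\}$. At no sample size does any estimator have maximal mean absolute error below $\mathcal E_\Gamma(\mathbf p)$.*

*(c) Every $b\in\mathcal B_\Gamma$ is Lipschitz with constant $\Lambda=(\Gamma-1)^2/4$.*

Proofs are collected in Supplement §S2. If some $p_k$ equals $p_\star$, equi-confounding holds for that stratum and $\theta_0=\Delta_\star-\Delta_k$, as in Ye et al. Strata with equal prevalences have equal contrasts. We therefore take the $K+1$ prevalences to be distinct from now on, and $\sup_{\mathbf p}$ runs over all such configurations.

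### 2.2 Limits of detecting and removing bias

We first ask how strongly null placebo results support a causal conclusion.

**Theorem 1.** *Under Assumptions 1–3, for every $\mathbf p$,*

$$\frac{\Gamma-1}{4\Gamma}\prod_{k=1}^K\tanh\frac{(\Gamma-1)\delta_k}{4\Gamma}\ \le\ \mathcal N_\Gamma(\mathbf p)\ \le\ \frac{\Gamma-1}{4}\prod_{k=1}^K\min\Big\{\kappa,\frac{(\Gamma-1)\delta_k}{4}\Big\}.$$

*Moreover,*

$$\frac{\Gamma-1}{4\Gamma}\,\kappa^K\le\sup_{\mathbf p}\mathcal N_\Gamma(\mathbf p)\le\frac{\Gamma-1}{4}\,\kappa^K .$$

For fixed $\mathbf p$ and $\Gamma\downarrow1$, the bounds agree and give $\mathcal N_\Gamma(\mathbf p)\sim(\tfrac14\log\Gamma)^{K+1}\prod_k\delta_k$. Also $\mathcal E_\Gamma\ge\mathcal N_\Gamma$, by taking $\tilde b=-b$. With one placebo sample, the contrast $\Delta_\star-\Delta_1$ of Ye et al. has error at most $\Lambda\delta_1$. As $\Gamma\downarrow1$, no method can therefore improve its worst-case error by more than a factor $4+o(1)$.

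Nonzero placebo results are harder to handle. Two curves that fit them may come from different laws $Q$, and the difference of two such curves has no evident representation as a bias curve. The next result supplies one.

**Theorem 2.** *If $b,\tilde b\in\mathcal B_\Gamma$, then $(b-\tilde b)/2\in\mathcal B_{\Gamma^2}$. The statement is false if $\Gamma^2$ is replaced by any smaller number.*

The confounder that generates $(b-\tilde b)/2$ has as its law the free multiplicative convolution of the two original laws. Theorem 2 gives $\mathcal E_\Gamma\le\mathcal N_{\Gamma^2}$, and replacing $\Gamma$ by $\Gamma^2$ turns $\kappa$ into $q$. Our main result shows that this rate cannot be improved.

**Theorem 3.** *Under Assumptions 1–3, there is $c_\Gamma>0$, depending only on $\Gamma$, such that for every $K$ and $\mathbf p$,*

$$\frac{c_\Gamma}{K^4}\prod_{k=1}^K(q\delta_k)\ \le\ \mathcal E_\Gamma(\mathbf p)\ \le\ \bar{\mathcal E}:=\frac{\Gamma^2-1}{4}\prod_{k=1}^K\min\Big\{q,\frac{(\Gamma+1)^2}{4}\,q\delta_k\Big\}.$$

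*In particular,*

$$c_\Gamma K^{-4}q^K\le\sup_{\mathbf p}\mathcal E_\Gamma(\mathbf p)\le\frac{\Gamma^2-1}{4}\,q^K .$$

Thus no finite set of placebo prevalences that omits $p_\star$ identifies $\theta_0$ throughout the model. Any infinite set does, however far it lies from $p_\star$.

Two gaps remain. The power $K^{-4}$ is not claimed to be optimal. For a given configuration, the contribution $q\delta_k$ of each stratum is determined only up to the factor $(\Gamma+1)^2/4$, which tends to one as $\Gamma\downarrow1$. The worst-case base $q$ is exact for every $\Gamma$, and it is approached as the $\delta_k$ tend to one.

### 2.3 Estimation and inference

Suppose that estimates $\hat p_s\in(0,1)$ and $\hat\Delta_s$ are all within $\eta$ of their targets with probability at least $1-\alpha$. For a fixed design with bounded outcomes, $\eta$ can be taken of order $n^{-1/2}$. Put $\eta'=(1+\Lambda)\eta$ and

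$$\mathcal C=\{b\in\mathcal B_\Gamma:\ |b(\hat p_k)-\hat\Delta_k|\le\eta'\text{ for all }k\}.$$

Let $I$ be the convex hull of $\{\hat\Delta_\star-b(\hat p_\star):b\in\mathcal C\}$, widened by $\eta'$ on each side.

**Proposition 2.** *Under Assumptions 1–3:*

*(a) With probability at least $1-\alpha$, $I$ contains $\theta_0$ and has length at most $2\bar{\mathcal E}+C\eta$, where $C$ depends only on $\Gamma$ and $\mathbf p$.*

*(b) Suppose all placebo prevalences lie in a closed interval $J\subset(0,1)$ that excludes $p_\star$. There are $a<1/2$ and $c>0$, depending only on $\Gamma,J,p_\star$, such that every estimator based on $n$ independent observations has maximal mean absolute error at least $cn^{-a}$. This holds for every $K$, including $K$ that grows with $n$.*

Adding strata within $J$ can therefore restore identification in the limit, but it cannot restore the root-$n$ rate. Part (b) reflects the familiar instability of analytic continuation (Trefethen, 2020).

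## 3 Numerical illustration

Let $U$ be binary, with $m(U)=U$, $g(U)=U\log4$, $p_1=1/3$ and $p_\star=2/3$.

- If $P(U=1)=0.3$, the placebo sample has $P(U=1\mid A=0)=1/5$ and $P(U=1\mid A=1)=1/2$.
- If $P(U=1)=0.6$, these probabilities are $1/2$ and $4/5$.

Both cases give $\Delta_1=0.3$. In the primary sample, $y=P(U=1\mid A=0)$ solves $y^2+3(1-\lambda)y=\lambda$, where $\lambda=P(U=1)$, and the bias is $1.5(\lambda-y)$. The two biases are $0.249$ and $0.330$. The same placebo contrast thus overcorrects in one case and undercorrects in the other.

Now take $\Gamma=2$. Without adjustment, a symmetric binary confounder produces bias $\kappa\approx0.17$ at $p_\star=1/2$. With three placebo strata whose prevalences are within $0.2$ of $p_\star$, Theorem 3 bounds the identification error by $0.0026$. If all three contrasts are zero, Theorem 1 bounds the bias by $3.2\times10^{-5}$.

# Supplement

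## S1 Additional detail

### S1.1 Discussion of the assumptions

Ye et al. derive equi-confounding from two conditions: $U\perp S$ given exposure and covariates, and no additive $S$–$U$ interaction in the outcome. We keep the second. We replace the first by independence given covariates alone, which their diagram also implies. Their results remain valid under their own assumptions. If one placebo sample is divided into strata, Assumption 2 must hold for the finer division.

Suppose the covariate $X$ is discrete, Assumptions 1–3 hold at each level, and nothing links the levels. The suprema can then be taken level by level. Hence $\mathcal E_\Gamma$, and $\mathcal N_\Gamma$ when the placebo contrasts vanish at every level, are averaged over $X$ given $S=\star,A=1$.

### S1.2 Two published results

Let $\mathbb S=\mathbb C\setminus(-\infty,0]$. Let $\mathcal P$ be the class of functions that are analytic on $\mathbb S$, real on $(0,\infty)$, and have nonnegative imaginary part on the upper half-plane.

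**Fact 1** (Nevanlinna representation; Donoghue, 1974). *Every $f\in\mathcal P$ can be written as*

$$f(z)=f(1)+\int_{[0,\infty]}\frac{(z-1)(1+\xi)}{z+\xi}\,d\nu(\xi)$$

*for a unique finite positive measure $\nu$. The integrand equals $z-1$ at $\xi=\infty$.*

**Fact 2** (Subordination; Biane, 1998; Belinschi and Bercovici, 2007, Theorem 3.3). *Let $Q,\tilde Q$ be probability measures on $[1,\Gamma]$, and let $\bar Q=Q\boxtimes\tilde Q$ be their free multiplicative convolution. There are $\omega,\tilde\omega\in\mathcal P$ that map $\mathbb S$ into itself and satisfy*

$$P_{\bar Q}=P_Q\circ\omega=P_{\tilde Q}\circ\tilde\omega .$$

Fact 2 is usually stated for $\psi_Q(z)=-P_Q(-z)$ or for $\psi_Q/(1+\psi_Q)$; see Ji (2019, Theorem 2.4). The measure $\bar Q$ is the spectral distribution of $x^{1/2}yx^{1/2}$, where $x,y$ are free operators with laws $Q,\tilde Q$. Since $1\le x\le x^{1/2}yx^{1/2}\le\Gamma x\le\Gamma^2$, it is supported on $[1,\Gamma^2]$.

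## S2 Technical Proofs

### S2.1 Preliminaries

The class $\mathcal B_\Gamma$ is closed under three operations:

- $b\mapsto b/2$, by halving $m$;
- $b\mapsto-b$, by replacing $m$ with $1-m$;
- $b(p)\mapsto-b(1-p)$, because $e_{1/(\Gamma t)}(\Gamma/v)=1-e_t(v)$.

We use the coordinates

$$z=\frac{1+\Gamma t}{1+t}\in(1,\Gamma),\qquad \xi=\frac{\Gamma-v}{v-1}\in[0,\infty].$$

With $D_t=e_t(\Gamma)-e_t(1)$, substitution gives

$$e_t(v)=e_t(1)+D_t\,\frac{z}{z+\xi}=\frac{(z-1)(\Gamma+\xi)}{(\Gamma-1)(z+\xi)}.\tag{S1}$$

Since $D_t=(\Gamma-1)e_t(1)\{1-e_t(\Gamma)\}=(1-1/\Gamma)e_t(\Gamma)\{1-e_t(1)\}$, we have

$$1-\frac1\Gamma\le\frac{D_t}{e(1-e)}\le\Gamma-1\qquad\text{for all }e\in[e_t(1),e_t(\Gamma)].\tag{S2}$$

In particular, (S2) applies to $e=P_Q(t)$.

For a given $Q$, let $\zeta(p)$ be the value of $\log z$ at $t=P_Q^{-1}(p)$. We have $d\zeta/d\log t=D_t$ and $dp/d\log t=E_Q\{e_t(1-e_t)\}$. Hence

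$$\zeta(0+)=0,\qquad\zeta(1-)=\log\Gamma,\qquad 1-1/\Gamma\le\zeta'\le\Gamma-1.\tag{S3}$$

### S2.2 Proof of Proposition 1

(a) Let $Q$ be the law of $V=e^{g(U)}$, and put $t_s=e^{\alpha_s}$. Then $p_s=P_Q(t_s)$. By Bayes' rule,

$$E(Y^{(0)}\mid S=s,A=1)-E(Y^{(0)}\mid S=s,A=0)=\frac{\operatorname{Cov}\{e_{t_s}(V),m(U)\}}{p_s(1-p_s)} .$$

Replacing $m(U)$ by $E\{m(U)\mid V\}$ shows that this is $b(p_s)$ for some $b\in\mathcal B_\Gamma$. Assumption 1 and $Y=Y^{(A)}$ give the claim.

(b) Part (a) gives "$\le$" in both formulas. For the second, use the midpoint of the values $\Delta_\star-b(p_\star)$ over all curves that fit the placebo contrasts.

Conversely, let $(Q,m)$ generate $b$. Take $U\sim Q$ independent of $S$, with $g(U)=\log U$ and $\alpha_s=\log P_Q^{-1}(p_s)$. Set $c_s=-E\{m(U)\mid S=s,A=0\}$. Draw $Y^{(0)}\in\{-1,1\}$ with mean $c_S+m(U)\in[-1,1]$, independently of $A$ given $(U,S)$. Let $Y^{(1)}$ equal $Y^{(0)}$ in the placebo strata and be an independent fair sign in the primary sample.

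Then $E(Y\mid S,A)=0$ in every cell, except that $E(Y\mid S=k,A=1)=b(p_k)$ for $k=1,\dots,K$. Also $\theta_0=-b(p_\star)$. Two curves that agree at $p_1,\dots,p_K$ therefore give the same observed law. This proves "$\ge$" and the statement about estimators.

(c) Write $e=e_t(V)$ with $t=P_Q^{-1}(p)$, and put

$$h=\frac{e-p}{p(1-p)},\qquad w=\frac{e(1-e)}{p(1-p)}=1+(1-2p)h-p(1-p)h^2 .$$

Then $b=E(hm)$, $\partial_pe=w/Ew$ and $1-Ew=p(1-p)Eh^2$. It follows that $\partial_ph=w\,Eh^2/Ew-h^2$, so

$$b'=Eh^2\cdot\frac{E(wm)}{Ew}-E(h^2m).$$

Both terms lie in $[0,Eh^2]$. The variable $h$ has mean zero, and by (S2) its range has length at most $\Gamma-1$. Hence $Eh^2\le\Lambda$. ∎

### S2.3 Proof of Theorem 1

*An identity.* For positive $\mathbf t=(t_\star,t_1,\dots,t_K)$, with corresponding values $z_s$, define

$$\Phi(v)=2\sum_s\arctan\sqrt{\xi/z_s},\qquad T=\cos\Phi .$$

This is a classical Chebyshev–Markov rational function (Achieser, 1956). With $y^2=-\xi$,

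$$T=\frac12\Big\{\prod_s\frac{\sqrt{z_s}+y}{\sqrt{z_s}-y}+\prod_s\frac{\sqrt{z_s}-y}{\sqrt{z_s}+y}\Big\}.$$

This expression is even in $y$, so it is a rational function of $\xi$, and it is finite at $\xi=\infty$. If the $t_s$ are distinct, its poles are simple and lie at $\xi=-z_s$. In its partial fraction expansion, the coefficient of $z_\star/(z_\star+\xi)$ is $\pm2/\prod_k\rho_k$, where

$$\rho_k=\frac{|\sqrt{z_\star}-\sqrt{z_k}|}{\sqrt{z_\star}+\sqrt{z_k}}=\tanh\frac{|\log z_\star-\log z_k|}{4}.$$

By (S1), there are constants $\lambda_0,\dots,\lambda_K$, continuous in $\mathbf t$ while its entries are distinct, such that

$$e_{t_\star}=\lambda_0+\sum_{k=1}^K\lambda_ke_{t_k}\pm\frac{D_{t_\star}}{2}\Big(\prod_k\rho_k\Big)T\qquad\text{on }[1,\Gamma].\tag{S4}$$

*Upper bound.* Let $(Q,m)$ generate $b$, and put $t_s=P_Q^{-1}(p_s)$. By (S3), $\rho_k\le\min\{\kappa,(\Gamma-1)\delta_k/4\}$. Take covariances with $m$ in (S4), and use $|\operatorname{Cov}_Q(T,m)|\le1/2$ together with (S2). This gives

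$$|b(p_\star)|\le\sum_k\frac{|\lambda_k|\,p_k(1-p_k)}{p_\star(1-p_\star)}\,|b(p_k)|+\frac{\Gamma-1}{4}\prod_k\min\Big\{\kappa,\frac{(\Gamma-1)\delta_k}{4}\Big\}.\tag{S5}$$

Setting $b(p_k)=0$ proves both upper bounds.

*Lower bound.* For any positive $\mathbf t$, the function $\Phi$ decreases strictly from $(K+1)\pi$ to $0$ on $[1,\Gamma]$. Define $v_0>\dots>v_{K+1}$ by $\Phi(v_j)=j\pi$, and put

$$\sigma_j=\frac{\prod_{k=1}^K(1+t_kv_j)}{\prod_{i\ne j}(v_j-v_i)} .$$

The sign of $\sigma_j$ is $(-1)^j=T(v_j)$. A divided difference of order $K+1$ annihilates polynomials of degree at most $K$. Therefore $\sum_j\sigma_j=0$ and $\sum_j\sigma_je_{t_k}(v_j)=0$ for each $k$.

Let $Q_{\mathbf t}$ give $v_j$ probability proportional to $|\sigma_j|$, and let $m=(1+T)/2$. Under $Q_{\mathbf t}$,

$$ET=0,\qquad\operatorname{Cov}(e_{t_k},m)=0,\qquad\operatorname{Cov}(T,m)=1/2 .$$

It remains to match the prevalences. Put $o_s=p_s/(1-p_s)$. The map $\mathbf t\mapsto(P_{Q_{\mathbf t}}^{-1}(p_s))_s$ is continuous and sends the box $\prod_s[o_s/\Gamma,o_s]$ into itself. By Brouwer's theorem it has a fixed point. At that point the $t_s$ are distinct, because the $p_s$ are.

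The resulting curve vanishes at $p_1,\dots,p_K$. By (S4) and (S2),

$$|b(p_\star)|=\frac{D_{t_\star}}{4p_\star(1-p_\star)}\prod_k\rho_k\ge\frac{\Gamma-1}{4\Gamma}\prod_k\rho_k .$$

By (S3), $|\zeta(p_\star)-\zeta(p_k)|$ is at least $(1-1/\Gamma)\delta_k$, which gives the first lower bound. It is also at least $\log\Gamma-(\Gamma-1)(1-\delta_k)$. Letting every $\delta_k\to1$ gives the second. ∎

### S2.4 Proof of Theorem 2

Let $(Q,m)$ and $(\tilde Q,\tilde m)$ generate $b$ and $\tilde b$, and take $\bar Q,\omega,\tilde\omega$ from Fact 2. We show that $b$ can be generated from $\bar Q$. The transfer of $m$ below follows the idea of Biane's (1998) Markov kernel.

On $\mathbb S$, define

$$f_1(t)=\int e_{\omega(t)}\,m\,dQ,\qquad f_2(t)=\int e_{\omega(t)}(1-m)\,dQ .$$

Both functions belong to $\mathcal P$, and $f_1+f_2=P_{\bar Q}$. Moreover,

$$e_t(v)-e_1(v)=\frac{v}{(1+v)^2}\cdot\frac{(t-1)(1+1/v)}{t+1/v}.$$

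So the measure that represents $P_{\bar Q}$ in Fact 1 is the image of $v(1+v)^{-2}d\bar Q(v)$ under $v\mapsto1/v$. By uniqueness, it is the sum of the measures that represent $f_1$ and $f_2$. The Radon–Nikodym theorem then gives $\bar m:[1,\Gamma^2]\to[0,1]$ and a constant $C$ with

$$f_1(t)=C+\int e_t\,\bar m\,d\bar Q .$$

Since $0\le f_1\le P_{\bar Q}$ on $(0,\infty)$, letting $t\downarrow0$ shows that $C=0$.

On $(0,\infty)$ we have $\omega=P_Q^{-1}\circ P_{\bar Q}$, so $\omega(t)\to\infty$ as $t\to\infty$. Taking this limit gives $\int\bar m\,d\bar Q=\int m\,dQ$. Consequently

$$\operatorname{Cov}_{\bar Q}(e_t,\bar m)=\operatorname{Cov}_Q(e_{\omega(t)},m),\qquad P_{\bar Q}(t)=P_Q(\omega(t)),$$

which says that $(\bar Q,\bar m)$ generates $b$.

In the same way, $(\bar Q,\bar m')$ generates $\tilde b$ for some $\bar m'$ with values in $[0,1]$. The pair $(\bar Q,(1+\bar m-\bar m')/2)$ then generates $(b-\tilde b)/2$. This proves the inclusion. Its sharpness is proved at the end of §S2.5.

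### S2.5 Proof of Theorem 3

By Proposition 1(b) and the inclusion just proved, $\mathcal E_\Gamma\le\mathcal N_{\Gamma^2}$. Theorem 1, applied with $\Gamma^2$, gives the upper bound.

For the lower bound, we show that a large class of analytic functions consists of differences of bias curves. For $0<\epsilon\le1/2$, put

$$\phi(y)=\frac{y+\epsilon}{1+\epsilon y},\qquad G=\phi(\sqrt\Gamma)^2,\qquad r=\frac{G-1}{G+1}.$$

Then $\kappa_G:=(\sqrt G-1)/(\sqrt G+1)$ equals $\kappa(1-\epsilon)/(1+\epsilon)$. Since $r=2\kappa_G/(1+\kappa_G^2)$ and $q=2\kappa/(1+\kappa^2)$,

$$\frac{1-\epsilon}{1+\epsilon}\,q\le r<q.\tag{S6}$$

Let $\Omega=\mathbb C\setminus\{x\in\mathbb R:|x|\ge1/r\}$.

**Lemma S1.** *There is $c>0$, depending only on $\Gamma$, with the following property. If $F$ is analytic on $\Omega$, real on $\Omega\cap\mathbb R$, and bounded by one in modulus, then there are $b,\tilde b\in\mathcal B_\Gamma$ with*

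$$b(p)-\tilde b(p)=c\,\epsilon^4F(2p-1)\qquad\text{for all }p\in(0,1).$$

*Proof.* Below, $C$ denotes constants that depend only on $\Gamma$. By (S6), $G-1$ is bounded above and away from zero, uniformly in $\epsilon$.

*Step 1: splitting $F$.* The function $y\mapsto F(-1/y)$ is bounded and analytic on the Riemann sphere minus $[-r,r]$. Cauchy's formula gives

$$F(x)=F(0)+\int_{-r}^r\frac{x}{1+yx}\,\sigma(y)\,dy$$

for a real function $\sigma$ with $|\sigma|\le1/\pi$. Write $F=F_++F_-$, where $F_+$ consists of $F(0)$ and the integral over $[0,r]$.

We will show that $p\mapsto c\epsilon^4F_+(2p-1)$ belongs to $\mathcal B_\Gamma$. The function $F_-(-x)$ has the same form as $F_+(x)$. The symmetries in §S2.1 then put $p\mapsto-c\epsilon^4F_-(2p-1)$ in $\mathcal B_\Gamma$ as well, which proves the lemma.

*Step 2: choosing the confounder.* For $z\in\mathbb S$, put

$$W=\phi(\sqrt z),\qquad f(z)=\frac{W^2-1}{G-1},\qquad x=2f(z)-1 .$$

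The map $\phi$ preserves the upper half-plane, and it sends the right half-plane onto the disc with diameter $[\epsilon,1/\epsilon]$. Hence $f\in\mathcal P$, with $f(1)=0$ and $f(\Gamma)=1$. Since $1/\phi(y)=\phi(1/y)$, both $W$ and $1/W$ have real part at least $\epsilon$ and modulus at most $1/\epsilon$.

Let $\beta=2/(G+1)<1$, so that $1+rx=\beta W^2$. For $y=\tau r$ with $0\le\tau\le1$,

$$|1+yx|=|W|\,\Big|\frac{1-\tau}{W}+\tau\beta W\Big|\ge\beta\epsilon|W| .$$

Also $1+|x|\le C(1+|W|^2)$. Therefore

$$1+|x|\le C\epsilon^{-2},\qquad\frac{1+|x|}{|1+yx|}\le C\epsilon^{-2}\quad(0\le y\le r).\tag{S7}$$

The function $H(z)=\tfrac14(1-x^2)F_+(x)$ is thus analytic on $\mathbb S$. It is real on $(0,\infty)$ and vanishes at $z=1$ and $z=\Gamma$. In the upper half-plane,

$$|\operatorname{Im}(1-x^2)|\le2|x|\operatorname{Im}x,\qquad\operatorname{Im}\frac{x}{1+yx}=\frac{\operatorname{Im}x}{|1+yx|^2}.$$

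Together with (S7), these give

$$|\operatorname{Im}H|\le C\Big\{|x||F_+(x)|+\sup_{0\le y\le r}\frac{(1+|x|)^2}{|1+yx|^2}\Big\}\operatorname{Im}x\le C\epsilon^{-4}\operatorname{Im}f .$$

For small enough $c$, both functions $f/2\pm c\epsilon^4H$ therefore belong to $\mathcal P$. Each equals $0$ at $z=1$ and $1/2$ at $z=\Gamma$.

*Step 3: reading off the curve.* By (S1), $e_t(v)$ is the kernel of Fact 1 multiplied by $(\Gamma+\xi)/\{(\Gamma-1)(1+\xi)\}$. This factor does not involve $z$, and it is bounded above and away from zero. Hence there are finite positive measures $\nu_\pm$ on $[1,\Gamma]$ with

$$\tfrac12f(z)\pm c\epsilon^4H(z)=\int e_t\,d\nu_\pm,\qquad z=\frac{1+\Gamma t}{1+t},\quad t>0 .$$

Letting $t\to\infty$ shows that each has mass $1/2$.

Take $Q=\nu_++\nu_-$ and $m=d\nu_+/dQ$. Then $P_Q(t)=f(z)$ and $\operatorname{Cov}_Q(e_t,m)=c\epsilon^4H(z)$. At $p=f(z)$ we have $p(1-p)=(1-x^2)/4$. So $(Q,m)$ generates $c\epsilon^4F_+(2p-1)$. ∎

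*Completion of the lower bound.* The map $Z(x)=(1+rx)/(1-rx)$ sends $\Omega$ into $\mathbb S$. For $y\in(-1,1)$, the function

$$B_y(x)=\frac{\sqrt{Z(x)}-\sqrt{Z(y)}}{\sqrt{Z(x)}+\sqrt{Z(y)}}$$

is therefore analytic on $\Omega$, real on $\Omega\cap\mathbb R$, and bounded by one.

Put $x_s=2p_s-1$ and $F=\prod_kB_{x_k}$, which vanishes at $x_1,\dots,x_K$. The increment of $\operatorname{artanh}$ over an interval of given length is smallest when the interval is centered at zero. Hence

$$|B_{x_k}(x_\star)|=\tanh\Big\{\tfrac12\big|\operatorname{artanh}(rx_\star)-\operatorname{artanh}(rx_k)\big|\Big\}\ge r\delta_k .$$

Choose $\epsilon=1/(2K)$. By (S6),

$$r^K\ge\Big(\frac{2K-1}{2K+1}\Big)^Kq^K\ge\frac{q^K}{3}.$$

Lemma S1 gives two curves that agree at $p_1,\dots,p_K$ and differ at $p_\star$ by at least $c(2K)^{-4}q^K\prod_k\delta_k/3$. Proposition 1(b) yields the lower bound. Letting every $\delta_k\to1$ gives the bound on the supremum.

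*Sharpness in Theorem 2.* Suppose the inclusion held with some $\Gamma'\in(1,\Gamma^2)$ in place of $\Gamma^2$. Theorem 1 would then bound $\sup_{\mathbf p}\mathcal E_\Gamma$ by a constant times $\{(\sqrt{\Gamma'}-1)/(\sqrt{\Gamma'}+1)\}^K$. This base is smaller than $q$, which contradicts the lower bound for large $K$. ∎

### S2.6 Proof of Proposition 2

(a) Work on the event that all estimation errors are at most $\eta$. By Proposition 1(c), the true curve $b$ belongs to $\mathcal C$, and $|\hat\Delta_\star-b(\hat p_\star)-\theta_0|\le\eta'$. Thus $\theta_0\in I$.

Any two curves $b,\tilde b\in\mathcal C$ differ by at most $4\eta'$ at each $p_k$. Apply (S5), with $\Gamma^2$ in place of $\Gamma$, to $(b-\tilde b)/2\in\mathcal B_{\Gamma^2}$. By (S3), the points $z_s$ are separated from one another and from $1$ and $\Gamma^2$ by amounts that depend only on $\Gamma$ and $\mathbf p$. The $\lambda_k$ are therefore uniformly bounded, and

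$$|b(p_\star)-\tilde b(p_\star)|\le2\bar{\mathcal E}+C\eta .$$

Replacing $p_\star$ by $\hat p_\star$ and widening the interval add at most $4\eta'$.

(b) We may assume that $J$ has positive length. Take $\epsilon=1/2$, and choose $y$ so that $Z(y)$ is the geometric mean of the values of $Z$ at the endpoints of $2J-1$. Then

$$0<\varrho:=\max_{p\in J}|B_y(2p-1)|<\varrho_\star:=|B_y(2p_\star-1)|<1 .$$

Apply Lemma S1 to $F=B_y^{\,j}$ with $j=\lceil\log n/\{2\log(1/\varrho)\}\rceil$. Halve the two curves, so that both are bounded by $1/2$.

Now use the construction in §S2.2. The two observed laws differ only in the means of the $\pm1$ outcomes of exposed placebo subjects. These means lie in $[-1/2,1/2]$ and differ by $O(\varrho^j)=O(n^{-1/2})$. The Kullback–Leibler divergence between the laws of the $n$ observations is thus bounded, uniformly in $n$ and $K$.

The two values of $\theta_0$ differ by a constant times $\varrho_\star^{\,j}\ge\varrho_\star n^{-a}$, where $a=\log\varrho_\star/(2\log\varrho)<1/2$. Le Cam's two-point inequality completes the proof. ∎
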